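# RESPECTING ORACLE RANKINGS COSTS ACCURACY: SHARP REGRET FRONTIERS FOR TEST-TIME SELECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plurality voting can favor a system whose pass@$k$ is lower at every $k$. We ask whether a better selector can avoid such reversals, and at what cost. We study i.i.d. responses with one correct answer category. Verifier scores are independent given correctness and have fixed, known laws. A selector's *oracle regret* is the most accuracy lost by choosing a system whose pass@$k$ is at least as high for every $k$. We show that it equals the selector's distance from the nonnegative combinations of pass@$k$ curves. For a verifier with KL divergence $0<D<\infty$, the best zero-regret accuracy at budget $K$ is pass@$M_K$, up to a uniformly vanishing error. Here $M_K$ is the expected largest likelihood ratio among $K$ wrong responses. If a fixed regret $r\in(0,1]$ is allowed and the correct answer is expected $x\log K/D$ times, the best guaranteed accuracy tends to $0$ for $x<1$ and to $\min\{1,(1+r)(1-(1+r)^{-x})\}$ for $x>1$. Without a verifier, no selector gains more than $9/8$ times its regret over pass@1, or $5/2$ times when regret is measured on single problems. Both constants are sharp.

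## 1 INTRODUCTION

Repeated sampling is often evaluated by oracle coverage, or pass@$k$, the chance that $k$ responses include a correct one (Chen et al., 2021). A deployed system must return one answer, usually by voting or by consulting a verifier (Wang et al., 2023; Cobbe et al., 2021). Anonymous (2027) shows how far the two evaluations can diverge. One system can have higher pass@$k$ at every $k$ while its plurality accuracy tends to zero and its rival's tends to one. That result concerns plurality and leaves stronger selectors open.

How accurate can a selector be if oracle coverage must rank systems correctly for it? Returning a random response never reverses an oracle ranking, but it gains nothing from extra samples. Plurality can gain almost everything, and it can reverse rankings maximally. We study the selectors in between, optimizing over all rules that see the sampled answers and their scores.

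Our central results concern an informative verifier with finite KL divergence $D$ and conditionally independent scores. Zero regret limits a budget of $K$ responses to the worth of $M_K$ oracle samples, and this limit is asymptotically attainable (Proposition 2). For bounded likelihood ratios, $M_K$ stays bounded as $K$ grows. Any fixed positive regret removes this ceiling, at a cost that we determine to first order (Proposition 3). For example, allowing five points of regret means that the correct answer must appear about 62 times as often before selection becomes reliable.

Without a verifier, every gain over pass@1 forces a reversal of comparable size (Proposition 4). We find the sharp ratio for benchmarks and the entire frontier for single problems, which is the setting of the original counterexample.

## 2 FRAMEWORK

**Problems, scores, and selectors.** A problem $z=(P,y)$ consists of a finitely supported answer distribution $P$ and a correct answer $y$. Its correct mass is $p=p(z)=P(y)$. We draw $K$ answers independently from $P$. Each receives an independent score, with law $F_1$ if it is correct and $F_0$ otherwise. These laws are the same for all problems, and $F_1\ll F_0$. The case $F_1=F_0$ means that there is no verifier.

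A selector $s$ is a randomized rule that maps the $K$ answer–score pairs to one of the sampled answers. It may depend on $K,F_0,F_1$, and it is invariant under renaming answers. Its accuracy is $A_s(z)$. Every selector has accuracy $1$ on a *sure* problem ($p=1$) and $0$ on an *unsolvable* one ($p=0$).

**Systems and oracle regret.** A system $\mu$ is a finitely supported distribution over problems. Any two systems can be realized on one weighted benchmark by pairing their problems. Put $O_k(p)=1-(1-p)^k$, and extend $O_k$ to real $k\ge1$ by linear interpolation in $k$. Accuracy and coverage of a system are averages over its problems. Write $\mu\succeq\nu$ when $O_k(\mu)\ge O_k(\nu)$ for every integer $k\ge1$. The oracle regret of $s$ is

$$R(s)=\sup_{\mu\succeq\nu}\,\bigl[A_s(\nu)-A_s(\mu)\bigr].\tag{1}$$

This is a worst-case form of the deployment regret of Anonymous (2027). It counts only comparisons on which all oracle budgets agree. Requiring strict dominance would change nothing, since $\mu$ can move a tiny weight to a sure problem. Restricting both systems to single problems defines $R^1(s)\le R(s)$.

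**Two measures of verifier strength.** With $L=dF_1/dF_0$ and natural logarithms, let

$$D=\mathbb E_{F_1}\log L,\qquad M_K=\mathbb E\max_{i\le K}L(S_i),\quad S_1,\dots,S_K\overset{\text{iid}}{\sim}F_0 .\tag{2}$$

Then $1\le M_K\le K$, and $M_K$ increases to the essential supremum of $L$.

### 2.1 From ranking reversals to distance from oracle curves

Let $\mathcal H$ be the cone of finite nonnegative combinations of $O_1,O_2,\dots$. Write $\operatorname{osc}$ for supremum minus infimum.

**Proposition 1** (Regret is a distance)**.** *For every selector at every budget,*

$$R(s)=\inf_{h\in\mathcal H}\ \operatorname*{osc}_z\,\bigl[A_s(z)-h(p(z))\bigr].$$

Thus regret is small exactly when accuracy stays in a narrow band around one combination of oracle curves, whatever the wrong answers are. Appendix A proves this by minimax duality.

## 3 RESULTS

### 3.1 ZERO REGRET IS WORTH $M_K$ ORACLE SAMPLES

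**Proposition 2** (The best selector without reversals)**.**

*(a) A budget-$K$ selector has $R(s)=0$ if and only if $A_s(z)=\sum_{k=1}^K\eta_kO_k(p(z))$ for all $z$, for some probability vector $\eta$. In that case $\sum_kk\eta_k\le M_K$, and hence $A_s(z)\le O_{M_K}(p(z))$ for all $z$.*

*(b) Fix a verifier with $0<D<\infty$. For all large $K$, some selector has $R(s)=0$ and*

$$A_s(z)=(1-\varepsilon_K)\,O_{M_K}(p(z))+\varepsilon_K\,p(z)\quad\text{for all }z,$$

*where $\varepsilon_K=O(M_K\log K/K)$ and $\varepsilon_K\to0$.*

The ceiling comes from problems on which all sampled answers differ. There, one noisy score must identify a lone correct response. This bounds the slope of accuracy at $p=0$, and the mixture form carries the bound to every $p$. The construction pools scores when an answer is frequent and uses Best-of-$N$ (BoN) when it is rare. It then equalizes accuracy across all patterns of wrong answers (Appendix B).

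BoN itself, ranking by $L$, has zero regret and mean oracle budget exactly $M_K$. It is not optimal, because that budget is random and $O_k$ is concave in $k$. Take a binary verifier with true-positive rate $0.9$ and false-positive rate $0.3$, so $M_K\to3$. At $p=0.3$, BoN tends to $3p/(1+2p)=56.25\%$ (Dorner et al., 2025). The best zero-regret selector tends to pass@3, which is $65.7\%$. An unconstrained selector tends to $100\%$.

### 3.2 POSITIVE REGRET HAS A UNIVERSAL FRONTIER

The best accuracy that can be guaranteed at correct mass $p$ with regret at most $r$ is

$$V_K(r,p)=\sup_{s:\,R(s)\le r}\ \inf_{z:\,p(z)=p}A_s(z).$$

**Proposition 3** (Sharp accuracy–regret frontier)**.** *Fix a verifier with $0<D<\infty$, a regret $r\in(0,1]$, and $x>0$ with $x\ne1$. Put $p_K=x\log K/(DK)$. Then*

$$\lim_{K\to\infty}V_K(r,p_K)=\begin{cases}0,&x<1,\\[2pt] \min\bigl\{1,\ (1+r)\bigl(1-(1+r)^{-x}\bigr)\bigr\},&x>1.\end{cases}\tag{3}$$

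*For $x>1$, the limit is unchanged if the infimum over problems is replaced by a supremum.*

The verifier enters only through the scale $\log K/D$. Below that scale, some problems defeat every selector while still earning oracle credit. Mixing them with sure problems gives a system that dominates a rival built from easier problems and unsolvable ones. Small regret therefore caps accuracy on the easier problems too (Appendix C).

For $r<1$, the limit in Eq. 3 equals one exactly when

$$x\ \ge\ x^*(r)=1+\frac{\log(1/r)}{\log(1+r)}.\tag{4}$$

For $r=0.1,\,0.05,\,0.01$, this factor is about $25,\,62,\,464$. Without a regret constraint, any $x>1$ suffices.

Since $x^*(r)>1$ for every $r<1$, **any sequence of selectors whose accuracy tends to one at every $x>1$ has regret tending to one.** This includes the rule that returns the answer with the largest product of likelihood ratios. In this model, maximal regret is thus a consequence of using the verifier efficiently.

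### 3.3 WITHOUT A VERIFIER, EVERY GAIN FORCES A REVERSAL

Let $G(s)=\sup_z[A_s(z)-p(z)]$ be the largest gain over pass@1. It also bounds the gain on any benchmark.

**Proposition 4** (Sharp gain–regret ratios)**.** *Suppose $F_1=F_0$.*

*(a) Every selector has $G(s)\le\frac98R(s)$. For $0<r\le2/9$, the supremum of $G(s)$ over all budgets and all selectors with $R(s)\le r$ equals $9r/8$.*

*(b) For $0<r\le1$, the supremum of $G(s)$ over all budgets and all selectors with $R^1(s)\le r$ equals*

$$\Gamma(r)=\min\Bigl\{\frac{5r}2,\ \sup_{n\ge1}\Bigl[\min\Bigl\{1,\,r+\frac1n\Bigr\}-\frac1{n+1}\Bigr]\Bigr\}.$$

Mixing plurality with a random draw gives gain and regret that agree in the large-budget limit. Part (a) shows that no rule improves this ratio by more than one eighth. The single-problem frontier has infinitely many linear pieces. It equals $5r/2$ up to $r=1/5$, then $1/2$ up to $r=1/3$, then $r+1/6$ up to $r=1/2$, and so on. Appendix D gives the proofs.

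## 4 RELATED WORK

The closest result is Proposition 1 of Anonymous (2027), which shows that plurality's single-problem regret approaches one. Bay & Yearick (2026) analyze the modal limit behind that example. *Better Pass@k, Worse Decisions* (arXiv:2612.48338) bounds verifier-guided accuracy given aggregate pass curves. These works ask what coverage reveals about given selection rules. We fix the tolerated ranking error and optimize over all selectors. The regret of Di et al. (2026) concerns selection for one generator, rather than choice between systems.

Stroebl et al. (2024) study ceilings caused by imperfect verifiers. Dorner et al. (2025) express BoN accuracy through the ROC curve and find its limit. Appendix B uses their integral representation, and Proposition 2 shows that their limit can be exceeded without creating reversals. Iyengar (2026) relates verified success to thinned coverage. Kuang et al. (2025) derive likelihood-ratio vote weights under conditional independence.

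Several tools are classical. The threshold $\log K/D$ is the one familiar from capacity per unit cost (Verdú, 1990), and we do not claim it as new. Proposition 1 is a quantitative form of the duality between an integral stochastic order and its generating cone (Müller, 1997). Lemma 2 uses the convexity and compactness of risk sets (Dvoretzky et al., 1951). The upper bound in Proposition 4(b) is a stability estimate for additive functions in the spirit of Hyers (1941). Its construction adapts the rounding functions used for bin packing by Fekete & Schepers (2001).

## 5 DISCUSSION AND CONCLUSIONS

The score model is idealized. Real verifiers make correlated errors, and their quality varies across problems. Admitting such problems, abstentions, or several correct spellings can only increase regret. Our upper bounds then still apply on the subclass studied here, but the constructions are not claimed to extend. The BoN reversal reported by Anonymous (2027) was measured at large budgets with a real verifier, so it does not contradict BoN's zero regret in our model.

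Regret is a worst case over systems, and we report no experiments on how often it is approached. Proposition 3 fixes $r$ and omits the point $x=1$. We have not determined the transition when $r$ shrinks with $K$, or the verifier-free benchmark frontier for $r>2/9$.

The extremal selectors sometimes discard an answer that they have good reason to trust. They establish sharpness and are not recommendations. Within this model, an evaluator who wants both efficient selection and guaranteed rankings needs information beyond oracle coverage.

## REFERENCES

Anonymous. Oracle coverage can reverse rankings: Finite-budget identification in test-time scaling. Under review at ICLR, 2027.

Y. Y. Bay and K. A. Yearick. When more sampling hurts: The modal ceiling and correlation ceiling of test-time scaling. arXiv:2606.28661, 2026.

*Better Pass@k, worse decisions: Identifiability and auditing of verifier-guided selection.* arXiv:2612.48338.

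M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

K. Cobbe et al. Training verifiers to solve math word problems. arXiv:2110.14168, 2021.

Q. Di, K. Ji, X. Li, H. Zhao, and Q. Gu. Best-of-majority: Minimax-optimal strategy for pass@k inference scaling. *ICLR*, 2026.

F. E. Dorner, Y. Chen, A. F. Cruz, and F. Yang. ROC-n-reroll: How verifier imperfection affects test-time scaling. arXiv:2507.12399, 2025.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1:59–74, 1951.

K. Fan. Minimax theorems. *PNAS*, 39:42–47, 1953.

S. P. Fekete and J. Schepers. New classes of fast lower bounds for bin packing problems. *Math. Programming*, 91:11–31, 2001.

D. H. Hyers. On the stability of the linear functional equation. *PNAS*, 27:222–224, 1941.

S. Iyengar. Sample, mix, or verify? Allocating test-time compute under imperfect verifiers. arXiv:2610.23255, 2026.

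P. Kuang et al. Optimal aggregation of LLM and PRM signals for efficient test-time scaling. arXiv:2510.13918, 2025.

A. Müller. Stochastic orders generated by integrals: A unified study. *Adv. Appl. Probab.*, 29:414–428, 1997.

B. Stroebl, S. Kapoor, and A. Narayanan. The limits of inference scaling through resampling. arXiv:2411.17501, 2024.

S. Verdú. On channel capacity per unit cost. *IEEE Trans. Inform. Theory*, 36:1019–1030, 1990.

X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

## A NOTATION AND REGRET DUALITY

Throughout, $C\sim\operatorname{Bin}(K,p)$ counts correct responses. For an answer $j$, let $\Lambda_j$ be the product of $L$ over the scores of its occurrences. Let $\mathbb E_0$ denote expectation when all scores have law $F_0$. A change of measure gives

$$A_s(P,y)=\mathbb E_0\bigl[\Lambda_y\,\mathbf 1\{s\text{ returns }y\}\bigr].\tag{5}$$

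Given the sampled answer sequence, $\Lambda_j$ has mean one for every wrong answer $j$. Markov's inequality therefore gives

$$\Pr(\text{some sampled wrong answer has }\Lambda_j>t\mid\text{answers})\le K/t.\tag{6}$$

*Conditional accuracy* will always mean accuracy given the answer sequence and the identity of the correct answer.

*Proof of Proposition 1.* If $\mu\succeq\nu$ and $h\in\mathcal H$, then $\mathbb E_\mu h\ge\mathbb E_\nu h$. Hence $A_s(\nu)-A_s(\mu)\le\operatorname{osc}(A_s-h)$, which proves one inequality.

For the other, let $u(p)$ and $l(p)$ be the supremum and infimum of $A_s$ over problems of correct mass $p$. Moving mass $\delta$ to or from the correct answer changes the law of the sample by at most $K\delta$ in total variation. So $u$ and $l$ are $K$-Lipschitz. For Borel probability measures $\alpha,\beta$ on $[0,1]$, put

$$\Phi(\alpha,\beta;h)=\int(u-h)\,d\beta-\int(l-h)\,d\alpha .$$

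The pairs $(\alpha,\beta)$ form a weakly compact convex set. The function $\Phi$ is continuous and affine in that pair, and affine in $h$ on the convex set $\mathcal H$. Under these conditions the minimax theorem of Fan (1953) gives $\max_{\alpha,\beta}\inf_h\Phi=\inf_h\max_{\alpha,\beta}\Phi$. The right side is $\inf_h\operatorname{osc}(A_s-h)$.

On the left, the infimum is $-\infty$ unless $\int O_k\,d\alpha\ge\int O_k\,d\beta$ for all $k$. In that case it equals $\int u\,d\beta-\int l\,d\alpha$. Round $\alpha$ up and $\beta$ down to a grid of mesh $\delta$. This preserves dominance and changes the value by at most $2K\delta$. Choosing nearly extremal problems at the grid points produces systems $\mu\succeq\nu$. So the left side is at most $R(s)$. ∎

## B SELECTORS WITH ZERO REGRET

### B.1 Characterization and ceiling

*Proof of Proposition 2(a).* Mixtures of oracle curves have zero regret by Proposition 1.

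Conversely, suppose $R(s)=0$. Problems of equal correct mass dominate each other, so $A_s(z)=g(p(z))$ for some function $g$. Problems with two answers show that $g$ is a polynomial of degree at most $K$, with $g(0)=0$ and $g(1)=1$.

Proposition 1 supplies $h_N=\sum_k\eta_k^NO_k\in\mathcal H$ with $\operatorname{osc}(g-h_N)\to0$. Both functions vanish at zero, so $h_N\to g$ uniformly. In particular $\sum_k\eta^N_k=h_N(1)\to1$. Along a subsequence, each $\eta_k^N$ converges to some $\eta_k\ge0$. For $0\le q<1$, dominated convergence gives

$$1-g(1-q)=\lim_N\sum_{k\ge1}\eta^N_kq^k=\sum_{k\ge1}\eta_kq^k .$$

The left side is a polynomial of degree at most $K$, so $\eta_k=0$ for $k>K$. Letting $q\to1$ gives $\sum_k\eta_k=1$.

Now let $P$ be uniform on $n$ answers, and sum Eq. 5 over $y$. This gives $n\,g(1/n)\le\mathbb E_0\max_j\Lambda_j$, with the maximum over sampled answers. If these are all distinct, the conditional mean of the maximum is $M_K$. Otherwise it is at most $K$, and this case has probability at most $K^2/n$. Letting $n\to\infty$ yields

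$$\sum_kk\eta_k=g'(0)\le M_K .$$

Finally, $k\mapsto O_k(p)$ is concave and nondecreasing, so Jensen's inequality gives $g\le O_{M_K}$. ∎

### B.2 Two lemmas for attainment

**Lemma 1** (BoN on rare answers)**.** *Let BoN return the response with the largest $L$, breaking ties uniformly, and put $m=M_K/K$. If the correct answer occurs $c\ge1$ times, its conditional accuracy $b_c$ is at least $cm(1-2cm)$.*

*Proof.* Give a response with likelihood ratio $\ell$ the rank $F_0(L>\ell)+\xi F_0(L=\ell)$, where $\xi$ is an independent uniform variable. BoN returns the smallest rank. Under $F_0$ the rank is uniform, and $L$ is almost surely a nonincreasing function $\lambda$ of it. Under $F_1$ the rank therefore has density $\lambda$. Put $T(v)=\int_0^v\lambda$. Then

$$m=\int_0^1\lambda(v)(1-v)^{K-1}dv,$$

$$b_c=c\int_0^1\lambda(v)(1-T(v))^{c-1}(1-v)^{K-c}dv\ \ge\ cm-c^2I,$$

where $I=\int_0^1\lambda(v)T(v)(1-v)^{K-1}dv$.

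For $u<v$ we have $1-v\le\sqrt{(1-u)(1-v)}$. Expanding $T$ and symmetrizing gives

$$I\le\tfrac12\Bigl(\int_0^1\lambda(v)(1-v)^{(K-1)/2}dv\Bigr)^2 .$$

Substitute $v=2w$, and use $\lambda(2w)\le\lambda(w)$ and $1-2w\le(1-w)^2$. The inner integral is then at most $2m$, so $I\le2m^2$. ∎

In the same notation, with $q=1-p$, the error of BoN is

$$Kq\int_0^1\bigl[1-T(v)+q\,(T(v)-v)\bigr]^{K-1}dv .$$

Since $T(v)\ge v$, this polynomial in $q$ has nonnegative coefficients. Hence BoN has zero regret. Its mean oracle budget is $Kb_1=M_K$, as stated in Section 3.1.

**Lemma 2** (Exact equalization)**.** *Let $a_c\ge c/K$ for $1\le c\le K$. Suppose a selector has conditional accuracy at least $a_c$ on every sequence in which the correct answer occurs $c$ times. Then some selector has conditional accuracy exactly $a_c$ on every such sequence.*

*Proof.* Fix a partition of the $K$ positions into answers, with counts $n_1,\dots,n_J$. A rule for this partition is a measurable map $\phi$ from scores to probability vectors on the $J$ answers. Its vector of conditional accuracies is $(\mathbb E_0[\Lambda_j\phi_j])_j$. These vectors form a convex set $\mathcal C$, which is compact by weak-* compactness of the set of rules. The support function of $\mathcal C$ is

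$$\sigma(w)=\mathbb E_0\max_jw_j\Lambda_j .$$

Put $a=(a_{n_j})_j$. By hypothesis some $b\in\mathcal C$ satisfies $b\ge a$. Also $a\ge0$ and $\sum_ja_{n_j}\ge1$.

If some $w_j\ge0$, then $\sigma(w)=\sigma(w^+)\ge w^+\!\cdot b\ge w\cdot a$. If all $w_j<0$, then $\sigma(w)\ge\max_jw_j\ge w\cdot a$.

No hyperplane separates $a$ from $\mathcal C$, so $a\in\mathcal C$. Choose a corresponding rule for each partition. ∎

### B.3 Attaining the ceiling

*Proof of Proposition 2(b).* Since $F_1\ne F_0$, we have $M_2>1$ and $B:=\mathbb E_{F_0}\sqrt L\in(0,1)$. Let $c_0=O(\log K)$ be the least integer with $B^{c_0}\le K^{-7/2}$. Put $m=M_K/K$ and

$$\varepsilon=\frac{3c_0m}{1-1/M_2}.$$

The inequality $\max_iL_i\le\sqrt K+\sum_iL_i\mathbf 1\{L_i>\sqrt K\}$ gives

$$m\le K^{-1/2}+F_1(L>\sqrt K).$$

This is $o(1/\log K)$, because $\log L$ is integrable under $F_1$. So $\varepsilon\to0$, and we take $K$ large enough that $\varepsilon<1$. Since $m\ge1/K$, also $\varepsilon\ge3/K$.

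*The target.* Let $\eta$ put weight $\varepsilon$ on $k=1$. Put the remaining weight on $\lfloor M_K\rfloor$ and $\lceil M_K\rceil$, with conditional mean $M_K$. Define

$$a_c=\sum_k\eta_k\Bigl[1-\tbinom{K-c}{k}\big/\tbinom Kk\Bigr].$$

The bracket is the chance that a random $k$-subset of the responses contains a correct one. It lies between $c/K$ and $\min\{1,ck/K\}$, and its mean at $c=C$ is $O_k(p)$. Thus $\mathbb E\,a_C$ is the accuracy claimed in the proposition. Moreover,

$$\frac cK\le a_c\le cm\Bigl[1-\varepsilon\Bigl(1-\frac1{M_K}\Bigr)\Bigr]\le cm(1-3c_0m),\qquad 1-a_c\ge\varepsilon\,\frac{K-c}K .\tag{7}$$

*A selector that meets the target.* If exactly one sampled answer has $\Lambda_j>K^3$, return it. Otherwise use BoN. By Eq. 6, a wrong answer exceeds the threshold with probability at most $K^{-2}$.

- For $1\le c<c_0$, the selector succeeds whenever BoN succeeds and no wrong answer exceeds the threshold. Lemma 1 and $K^{-2}\le m^2$ give conditional accuracy at least $cm(1-3c_0m)$. This is at least $a_c$ by Eq. 7.
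- For $c_0\le c<K$, apply Markov's inequality to $\Lambda_y^{-1/2}$, whose mean is $B^c$. It gives $\Pr(\Lambda_y\le K^3)\le K^{3/2}B^c\le K^{-2}$. The error is at most $2K^{-2}\le\varepsilon/K\le1-a_c$.
- For $c=K$, the selector always succeeds.

Lemma 2 now gives a selector with conditional accuracy exactly $a_c$. Its accuracy is $\sum_k\eta_kO_k(p)$, so its regret is zero. ∎

## C THE POSITIVE-REGRET FRONTIER

Write $\tau=\log K/D$.

### C.1 Upper bound

**Lemma 3** (Hard problems)**.** *Let $0<D<\infty$ and $0<x<1$. There are problems $z_K$ of correct mass $x\tau/K$ with $\sup_sA_s(z_K)\to0$.*

*Proof.* Put $p=x\tau/K$. Give $n=\lfloor1/p\rfloor$ answers mass $p$ each, and give the remainder to one further answer. By invariance, accuracy is the same whichever of the $n$ answers is correct. Split Eq. 5 according to whether $\Lambda_y>t$, and average over these answers:

$$A_s(z_K)\le\Pr(\Lambda_y>t)+t/n .$$

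Take $t=K^{(1+x)/2}$, so that $t/n\to0$. The variable $\log\Lambda_y$ is a sum of $C$ independent terms of mean $D$, and $C/\tau\to x$ in probability. By the law of large numbers, $\log\Lambda_y/\log K\to x$ in probability. The first term therefore vanishes too. ∎

**Lemma 4** (Hard problems cap easier ones)**.** *Let $R(s)\le r$. Let $z_0,z$ have correct masses $0<p_0<p<1$, and put $t=\log(1-p)/\log(1-p_0)>1$. At every budget,*

$$A_s(z)\le(1+r)\Bigl[1-\Bigl(\frac{1-A_s(z_0)}{1+r}\Bigr)^{t}\Bigr].$$

*Proof.* Put

$$w=\frac{1-A_s(z_0)}{1+r},\qquad\alpha=\frac1{1+(t-1)w^t},\qquad\beta=\alpha t\,w^{t-1}.$$

The tangent inequality for $v^t$ at $w$ gives

$$\beta v\le\alpha v^t+1-\alpha\qquad(v\ge0).\tag{8}$$

Taking $v=1$ shows that $\beta\le1$. Let $\mu$ put weight $\beta$ on $z_0$ and the rest on a sure problem. Let $\nu$ put weight $\alpha$ on $z$ and the rest on an unsolvable problem.

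At $v=(1-p_0)^k$, the two sides of Eq. 8 are $1-O_k(\mu)$ and $1-O_k(\nu)$. Thus $\mu\succeq\nu$, and so

$$\alpha A_s(z)\le r+1-\beta\bigl(1-A_s(z_0)\bigr)=(1+r)(1-\beta w).$$

Dividing by $\alpha$ gives $A_s(z)\le(1+r)(1-w^t)$. ∎

Lemma 3 proves the case $x<1$ of Proposition 3. For $x>1$, fix $x_0\in(0,1)$. Apply Lemma 4 with $z_0$ the hard problem for $x_0$, and with $z$ any problem of mass $p_K$. Then $t\to x/x_0$ and $A_s(z_0)\to0$, uniformly in $s$. Letting $x_0\uparrow1$ gives the upper bound in Eq. 3, uniformly over $z$.

### C.2 Attainment

Fix $x>1$ and $0<\rho<r$. Choose $0<\delta<x-1$ so small that

$$\Delta:=(1+\rho)\bigl(1-(1+\rho)^{-1-\delta}\bigr)<r .$$

This is possible because $\Delta$ decreases to $\rho$ as $\delta\downarrow0$. Define

$$H(c)=(1+\rho)\bigl(1-(1+\rho)^{-c/\tau}\bigr),\qquad \psi(c)=\min\{1,H(c)\}\,\mathbf 1\{c\ge(1+\delta)\tau\}.$$

Then $0\le H-\psi\le\Delta$. Also $\psi(c)=1$ once $c$ exceeds a fixed multiple of $\tau$.

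*The selector.* Call a sampled answer *accepted* if $\Lambda_j>K^{1+\delta/2}$. If exactly one answer is accepted and it occurs $c$ times, return it with probability $\psi(c)$. In all other cases, return the answer of a uniformly random response.

*Conditional accuracy.* Let the correct answer occur $c$ times. If $c<(1+\delta)\tau$, only the random draw can return it. The conditional accuracy is then at most $c/K=o(1)$.

If $c\ge(1+\delta)\tau$, the correct answer is accepted with probability $1-o(1)$, uniformly in $c$, by the law of large numbers. By Eq. 6, a wrong answer is accepted with probability at most $K^{-\delta/2}$. The conditional accuracy is therefore

$$\psi(c)+(1-\psi(c))\,c/K+o(1).$$

The middle term is $O(\tau/K)$. Combining the two cases,

$$\sup_z\bigl|A_s(z)-\mathbb E\,\psi(C)\bigr|\to0.\tag{9}$$

*Regret.* With $\theta=1-(1+\rho)^{-1/\tau}$,

$$\mathbb E\,H(C)=(1+\rho)\bigl[1-(1-\theta p)^K\bigr]=(1+\rho)\sum_{k=1}^K\binom Kk\theta^k(1-\theta)^{K-k}\,O_k(p).$$

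This function lies in $\mathcal H$. Proposition 1 and Eq. 9 give $R(s)\le\Delta+o(1)$, which is below $r$ for large $K$.

*Accuracy.* At $p=p_K$, we have $C/\tau\to x>1+\delta$ in probability. By Eq. 9, accuracy tends to $\min\{1,(1+\rho)(1-(1+\rho)^{-x})\}$, uniformly over problems of this mass. Letting $\rho\uparrow r$ completes the proof of Proposition 3. ∎

The same estimates show that, at $p=p_K$ with $x>1$, the correct answer is the only accepted one with probability tending to one. So the rule that maximizes $\Lambda_j$ has accuracy tending to one at every $x>1$, as used in Section 3.2.

## D SELECTION WITHOUT A VERIFIER

Here the law of the output does not depend on which answer is correct. In particular, the uniform problem on $n$ answers has accuracy $1/n$.

### D.1 Upper bound on benchmarks

Fix a problem $z$ with $p>0$. Choose $n$ so that $a=1/(n+1)\le p\le b=1/n$. Quadratic interpolation at $0,a,b$, evaluated at $p$, gives the nodes $a$ and $b$ the nonnegative weights

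$$w_a=\frac{p(b-p)}{a(b-a)},\qquad w_b=\frac{p(p-a)}{b(b-a)}.$$

They satisfy $w_aa+w_bb=p$. Their sum is

$$\kappa=1+\frac{(p-a)(b-p)}{ab}\le1+\frac1{4n(n+1)}\le\frac98 .$$

Each $O_k$ has $O_k(0)=0$ and $O_k'''\ge0$ on $[0,1]$. Since $p(p-a)(p-b)\le0$, the interpolation remainder is nonpositive. Hence

$$O_k(p)\le w_aO_k(a)+w_bO_k(b)\quad\text{for all }k.$$

Let $\mu$ put weights $w_a/\kappa$ and $w_b/\kappa$ on the uniform problems with $n+1$ and $n$ answers. Let $\nu$ put weight $1/\kappa$ on $z$ and the rest on an unsolvable problem. Then $\mu\succeq\nu$, while $A_s(\mu)=p/\kappa$ and $A_s(\nu)=A_s(z)/\kappa$. Therefore $A_s(z)-p\le\kappa R(s)\le\frac98R(s)$. ∎

### D.2 Upper bound on single problems

Suppose $R^1(s)\le r$. A problem with $1/(n+1)<p\le1/n$ is dominated by the uniform problem on $n$ answers. Its gain is thus at most $\min\{1,r+1/n\}-1/(n+1)$. It remains to prove $G(s)\le5r/2$.

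Let $d(x)=\inf_{z:\,p(z)=x}A_s(z)-x$. Every problem of mass $x$ has gain in $[d(x),d(x)+r]$, so it suffices to show $d\le3r/2$.

For any probability vector $(x_1,\dots,x_J)$, with zeros allowed, the probabilities of returning the $J$ answers sum to one. Hence

$$-Jr\le\sum_{j=1}^Jd(x_j)\le0.\tag{10}$$

Put $e(x)=\max\{0,\,d(x),\,-r-d(x)\}$. This function is bounded, $e(0)=0$, and $-r-e\le d\le e$.

*Small masses.* For $0<x\le1/2$, let $n=\lfloor1/x\rfloor$ and $t=1-nx<x$. Apply Eq. 10 to $n$ copies of $x$ together with $t$. Both $n\,d(x)$ and $n(-r-d(x))$ are then at most $r+e(t)$. So

$$e(x)\le\frac{r+e(t)}n .$$

Taking suprema gives $e\le r$ on $[0,1/2]$ and $e\le r/2$ on $[0,1/3]$. In particular $d\le r$ on $[0,1/2]$, and $d\ge-3r/2$ on $[0,1/3]$.

*Large masses.* Let $x>1/2$ and $v=1-x$. Eq. 10 gives $d(x)\le-d(v)$, which suffices if $v\le1/3$.

Otherwise put $w=1-2v\in(0,1/3)$, $k=\lfloor v/w\rfloor$, and $t=v-kw\in[0,1/3)$. The vector $(v,v,w)$ gives

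$$d(w)\ge-3r-2d(v)\ge2d(x)-3r .$$

The vector consisting of $x$, $k$ copies of $w$, and $t$ gives $d(x)+k\,d(w)+d(t)\le0$. Together these yield

$$(2k+1)\,d(x)\le3kr-d(t)\le3kr+\tfrac32r .$$

Thus $d(x)\le3r/2$. ∎

### D.3 Attainment

**Lemma 5** (Allocation within a band)**.** *Let $r>0$, and let $H:\{0,\dots,K\}\to[-r,\infty)$ satisfy $H(0)\le0$ and $H(1)\le0$. Suppose every partition $(n_j)$ of $K$ satisfies*

$$\sum_jH(n_j)^+\le1\le\sum_j\bigl(H(n_j)+r\bigr).$$

*Then some selector has $\mathbb EH(C)\le A_s(z)\le\mathbb EH(C)+r$ for all $z$. For each $p\in(0,1)$, it also has*

$$\sup_{z:\,p(z)=p}A_s(z)\ge\mathbb E\bigl[\min\{1,H(C)+r\}\,\mathbf 1\{C\ge2\}\bigr].$$

*Proof.* Give a sampled answer of count $n_j$ initial probability $H(n_j)^+$. Distribute the remaining probability in decreasing order of count, breaking ties by first occurrence and capping each answer at $H(n_j)+r$. The hypothesis makes this possible. Conditional accuracy then lies in $[H(c),H(c)+r]$, including when $c=0$.

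For the second claim, spread the wrong mass evenly over arbitrarily many answers. With probability approaching one, all wrong responses differ, so they start with probability zero. A correct answer of count $c\ge2$ then receives $\min\{1,H(c)+r\}$. ∎

*Attainment in Proposition 4(a).* Let $0<r\le2/9$, and put

$$h(x)=x+r(2x-1)(1-x)=-r+(1+3r)x-2rx^2,\qquad H(c)=h(c/K).$$

Then $H(0)=-r$, and $H(1)\le0$ for large $K$. Since $h(x)+r\ge x$ on $[0,1]$, we have $H\ge-r$, and the right inequality in Lemma 5 holds.

For the left inequality, note that $h\le1$ on $[0,1]$ and $h(x)^+\le x$ for $x\le1/2$. The only remaining case has one frequency $x>1/2$ and another frequency $v\le1-x$ with $h(v)>0$. There

$$h(x)+h(v)-x-v=r\bigl[(2x-1)(1-x)-(1-2v)(1-v)\bigr]\le0,$$

because $1-2v\ge2x-1$ and $1-v\ge1-x$. So Lemma 5 applies.

Direct calculation gives

$$\mathbb EH(C)=-r+\Bigl(1-r+\frac{2r}K\Bigr)O_1(p)+2r\Bigl(1-\frac1K\Bigr)O_2(p).$$

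Thus $R(s)\le r$ by Proposition 1. At $p=3/4$, the lower bound of Lemma 5 tends to $h(3/4)+r=3/4+9r/8$, which is at most one. The gain therefore approaches $9r/8$. ∎

*Attainment in Proposition 4(b).* Fix $n\ge1$ and $0<\rho<r$, and put $\lambda=\min\{1,(n+2)\rho\}$. Take $K>n+1$ coprime to $n+1$, with $1/K\le r-\rho$. Set $H(0)=H(1)=0$, $H(K)=1$, and

$$H(c)=(1-\lambda)\frac cK+\frac\lambda n\Bigl\lfloor\frac{(n+1)c}K\Bigr\rfloor\qquad(2\le c<K).$$

The one-part partition satisfies the hypothesis of Lemma 5. Consider a partition with $J\ge2$ parts. The numbers $(n+1)n_j/K$ are nonintegers that sum to $n+1$. Their floors therefore sum to at most $n$ and at least $\max\{0,n+2-J\}$. It follows that

$$1\ \ge\ \sum_jH(n_j)\ \ge\ 1-\frac JK-\lambda\min\Bigl\{1,\frac{J-2}n\Bigr\}\ \ge\ 1-\frac JK-\frac{\lambda J}{n+2}\ \ge\ 1-Jr .$$

So Lemma 5 applies. Since $H$ is nondecreasing, $\mathbb EH(C)$ is nondecreasing in $p$. Hence $R^1(s)\le r$.

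Take $p$ slightly above $1/(n+1)$. Let $K\to\infty$, then $p\downarrow1/(n+1)$ and $\rho\uparrow r$. The gain guaranteed by Lemma 5 approaches

$$\min\Bigl\{1,\ \frac{1-\lambda}{n+1}+\frac\lambda n+r\Bigr\}-\frac1{n+1},\qquad\lambda=\min\{1,(n+2)r\}.$$

For $r\le1/3$, the choice $n=1$ gives $\min\{1/2,\,5r/2\}$. This equals $\Gamma(r)$, because the terms with $n\ge2$ in its definition are at most $r+1/6\le1/2$. For $r\ge1/3$, we have $\lambda=1$ for every $n$, so every term in the supremum defining $\Gamma(r)$ is approached. Together with Appendix D.2, this proves Proposition 4(b). ∎
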